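# Observed information without the no-bias condition

Claude

*Autonomous unpublished manuscript*

Murphy and van der Vaart (1999) proved that the discretized curvature of a semi-parametric profile likelihood estimates the efficient information. We show that, given their other conditions, their no-bias condition is necessary, and we determine all strictly positive non-random limits that can occur without it. The condition fails for the mean of a distribution whose variance has a known bound $M$. At every compactly supported distribution with variance $0<\sigma^2<M$ the other conditions hold, but the curvature tends to $2/(\sigma^2+M)$ for every vanishing step size. This limit gives the exact asymptotic length of the shortest honest confidence intervals when the error level $\alpha$ tends to zero and $\log(1/\alpha)=o(n)$.

*Keywords*: honest confidence region; least favourable submodel; no-bias condition; profile likelihood

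## 1. Introduction

Standard errors in semi-parametric models are often read off from the curvature of the profile likelihood. Given a sample $X_1,\ldots,X_n$, a parameter of interest $\theta\in\mathbb R^p$ and a nuisance parameter $\eta\in H$, let

$$\mathbb M_n(\theta)=\sup_{\eta\in H}\frac1n\sum_{i=1}^n\log\mathrm{lik}(\theta,\eta)(X_i),\tag{1.1}$$

and let $\hat\theta$ maximize $\mathbb M_n$. The observed profile information with step $h>0$ in direction $v$ is

$$Q_n(h,v)=-2\,\frac{\mathbb M_n(\hat\theta+hv)-\mathbb M_n(\hat\theta)}{h^2}.\tag{1.2}$$

Murphy and van der Vaart (1999) proved that $Q_n(h_n,v)$ tends to $v^{\mathrm T}\tilde I_0v$, where $\tilde I_0$ is the efficient information, whenever $h_n\to0$ no faster than $n^{-1/2}$. They assume that $\hat\theta$ is efficient, that well-behaved least favourable submodels exist, and that a 'no-bias' condition holds. They give three reasons to expect the last condition to be true. Later work, such as Murphy and van der Vaart (2000) and Cheng and Kosorok (2008), retains a version of it.

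Since the efficiency of $\hat\theta$ already expresses an absence of bias, one might hope that the condition is redundant. We show that it can be neither dropped nor weakened. Under the remaining assumptions it is equivalent to the conclusion, taken locally uniformly in $v$. Without it, any non-random limit has the form

$$q(v)=v^{\mathrm T}\tilde I_0v-\Bigl(\max_{b\in B}b^{\mathrm T}v\Bigr)^2\tag{1.3}$$

for a compact convex set $B$ containing $0$. Every such function that is positive for $v\ne0$ occurs in some model.

The failure occurs in a familiar model. Let $\theta$ be the mean of a distribution on the line, about which it is known only that the variance is at most $M$. If the true variance $\sigma^2$ lies in $(0,M)$, then $\hat\theta$ is eventually the sample mean, which is efficient, and $\tilde I_0=1/\sigma^2$. Nevertheless, for every $h_n\to0$,

$$Q_n(h_n,1)\to\frac{2}{\sigma^2+M},\qquad 2n\bigl(\mathbb M_n(\hat\theta)-\mathbb M_n(\theta_0)\bigr)\rightsquigarrow\frac{2\sigma^2}{\sigma^2+M}\,\chi^2_1.\tag{1.4}$$

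Thus a constraint that is slack both at the truth and at the maximum likelihood estimator changes the curvature. If the true distribution has compact support, then all the assumptions other than the no-bias condition hold.

The reason is that the mean can be moved by $h$ in two ways. Reweighting the observations costs about $h^2/(2\sigma^2)$ in average log-likelihood. Placing mass $h^2/(M-\sigma^2)$ at distance $(M-\sigma^2)/h$ has a cost of the same order. The second perturbation has no score function, so the efficient information ignores it, whereas the likelihood uses both.

A confidence interval must also guard against both if it is to be honest, that is, valid under every distribution in the model. We prove that the smallest honest half-length is asymptotic to $\{(\sigma^2+M)\log(1/\alpha)/n\}^{1/2}$ when $\alpha\to0$ and $\log(1/\alpha)=o(n)$.

A last example shows that a wrong curvature need not have such a justification. There the usual normal approximation holds locally uniformly, and yet the limit of $Q_n(n^{-\gamma},1)$ varies with $\gamma$. For this example we do not claim the empirical process condition of Murphy and van der Vaart.

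Profile likelihoods are known to misbehave when the number of parameters grows with $n$ (Neyman and Scott 1948; Andresen 2014). Our models are fixed. Moving a mean by a small distant mass is the idea of Bahadur and Savage (1956). The empirical likelihood of Owen (1988) excludes such masses by admitting only distributions on the sample, whereas the supremum in (1.1) is over the whole model.

The resulting likelihood ratio for a mean is called $\mathrm{KL}_{\inf}$ in the bandit literature. Honda and Takemura (2010) and Agrawal *et al.* (2021) study its dual form, which we use. Ram and Ramdas (2026) obtain the usual curvature $1/\sigma^2$ for bounded or slowly growing supports, and degeneracy for rapidly growing supports. Shekhar and Ramdas (2023) bound the length of confidence intervals in terms of $\mathrm{KL}_{\inf}$. Deep *et al.* (2025) show that a bound of this kind is sharp in moment classes when $\log(1/\alpha)$ is proportional to $n$. To our knowledge, neither (1.3) nor (1.4) has been obtained before.

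Section 2 contains the general theorem, whose proof is completed in Section 3. Sections 4 and 5 treat the mean in any dimension, and Section 6 gives the last example. We write $Pf=\int f\,dP$, $P_0$ for the true distribution, $\mathbb P_n$ for the empirical distribution and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. The Euclidean norm is $|\cdot|$, the unit vectors are $e_i$, and $K(R,P)=R\log(dR/dP)$ is the Kullback–Leibler divergence.

## 2. Main result

We recall the conditions of Murphy and van der Vaart (1999), keeping their numbering. The true parameter is $\psi_0=(\theta_0,\eta_0)$, with $\theta_0$ an interior point. The efficient score function $\tilde\ell_0$ has non-singular covariance matrix $\tilde I_0$. The supremum in (1.1) is attained at $\hat\eta_\theta$, and $\hat\psi_\theta=(\theta,\hat\eta_\theta)$.

For every $\psi=(\theta,\eta)$ near $\psi_0$ there is a map $t\mapsto\boldsymbol\eta_t(\psi)\in H$, defined on a ball of fixed radius around $\theta$, such that $\ell(t,\psi)=\log\mathrm{lik}(t,\boldsymbol\eta_t(\psi))$ has continuous derivatives $\dot\ell$ and $\ddot\ell$ in $t$. (Only $\psi$ near $\psi_0$ enter their proof.) For all random $\tilde\theta\overset{\mathrm P}\to\theta_0$ and $\bar\psi\overset{\mathrm P}\to\psi_0$,

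$$\sqrt n(\hat\theta-\theta_0)=\tilde I_0^{-1}\mathbb G_n\tilde\ell_0+o_P(1),\tag{2.1}$$

$$\boldsymbol\eta_\theta(\theta,\eta)=\eta,\tag{2.2}$$

$$\dot\ell(\theta_0,\psi_0)=\tilde\ell_0,\tag{2.3}$$

$$\mathbb G_n\dot\ell(\tilde\theta,\bar\psi)=\mathbb G_n\tilde\ell_0+o_P(1),\tag{2.4}$$

$$\mathbb P_n\ddot\ell(\tilde\theta,\bar\psi)\overset{\mathrm P}\to-\tilde I_0.\tag{2.5}$$

Call the model *regular* at $\psi_0$ if these conditions hold and $\hat\eta_{\tilde\theta}\overset{\mathrm P}\to\eta_0$ whenever $\tilde\theta\overset{\mathrm P}\to\theta_0$. The *no-bias condition* is that, for every such $\tilde\theta$,

$$P_0\dot\ell(\tilde\theta,\hat\psi_{\tilde\theta})=-\tilde I_0(\tilde\theta-\theta_0)+o_P(|\tilde\theta-\theta_0|+n^{-1/2}).\tag{2.6}$$

Positive steps $h_n$ are *admissible* if $h_n\overset{\mathrm P}\to0$ and $(\sqrt nh_n)^{-1}=O_P(1)$. For a continuous non-random function $q$, we say that $Q_n$ *has limit* $q$ if $Q_n(h_n,v_n)-q(v_n)\overset{\mathrm P}\to0$ for all admissible $h_n$ and all $v_n=O_P(1)$.

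**Theorem 2.1.** *(i) In a regular model, $Q_n$ has limit $v^{\mathrm T}\tilde I_0v$ if and only if (2.6) holds.*

*(ii) If $Q_n$ has limit $q$ in a regular model, then $q$ is given by (1.3) for a compact convex set $B$ with $0\in B\subset\{b:b^{\mathrm T}\tilde I_0^{-1}b\le1\}$.*

*(iii) Let $\tilde I_0$ be positive definite and let $B$ be compact and convex, with $0\in B\subset\{b:b^{\mathrm T}\tilde I_0^{-1}b<1\}$. There is a model, regular at some $\psi_0$ and with efficient information $\tilde I_0$ there, in which $Q_n(h,v)$ equals (1.3) for all $n$, $h$ and $v$, almost surely.*

**Proof.** Put $S_n(\theta)=\mathbb P_n\dot\ell(\theta,\hat\psi_\theta)$. We have $\mathbb M_n(t)\ge\mathbb P_n\ell(t,\hat\psi_\theta)$, with equality at $t=\theta$ by (2.2). Taylor's theorem and (2.5) therefore give, for random $\theta,t\overset{\mathrm P}\to\theta_0$,

$$\mathbb M_n(t)-\mathbb M_n(\theta)\ge(t-\theta)^{\mathrm T}S_n(\theta)-\tfrac12(t-\theta)^{\mathrm T}\tilde I_0(t-\theta)+o_P(|t-\theta|^2).\tag{2.7}$$

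By (2.1) and (2.4), condition (2.6) is equivalent to

$$S_n(\tilde\theta)=-\tilde I_0(\tilde\theta-\hat\theta)+o_P(|\tilde\theta-\hat\theta|+n^{-1/2}).\tag{2.8}$$

(i) Suppose that (2.8) holds. Applying (2.7) to the points $\hat\theta$ and $\hat\theta+h_nv_n$, in both orders, bounds $Q_n(h_n,v_n)$ above and below by $v_n^{\mathrm T}\tilde I_0v_n+o_P(1)$. This is the argument of Murphy and van der Vaart.

Conversely, suppose that $Q_n$ has limit $v^{\mathrm T}\tilde I_0v$. Given $\tilde\theta$, take $h_n=|\tilde\theta-\hat\theta|+n^{-1/2}$ and $v_n=(\tilde\theta-\hat\theta)/h_n$. For $\theta=\tilde\theta$ and $t=\tilde\theta+h_nw$, the left side of (2.7) is

$$-h_n^2\bigl(w^{\mathrm T}\tilde I_0v_n+\tfrac12w^{\mathrm T}\tilde I_0w+o_P(1)\bigr).$$

Hence $w^{\mathrm T}(S_n(\tilde\theta)/h_n+\tilde I_0v_n)\le o_P(1)$. The choices $w=\pm e_i$ yield (2.8).

(ii) Apply (2.7) with $\theta=\hat\theta+h_nv$ and $t=\theta\pm h_nw$, and add the two inequalities. The terms in $S_n$ cancel, leaving

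$$q(v+w)+q(v-w)-2q(v)\le2w^{\mathrm T}\tilde I_0w.$$

Thus the continuous function $r(v)=v^{\mathrm T}\tilde I_0v-q(v)$ is convex. Since $Q_n(h,cv)=c^2Q_n(ch,v)$, we have $r(cv)=c^2r(v)$ for $c>0$. Then $r(v)/4=r(v/2)\le r(v)/2$, so $r\ge0$.

The function $\sqrt r$ is positively homogeneous and has convex sublevel sets. It is therefore the support function of a compact convex set $B$ containing $0$. The inequality $q\ge0$ places $B$ in the stated ellipsoid.

Part (iii) is proved in Section 3. □

For a positive definite matrix $J\le\tilde I_0$, let $B$ be the image of the unit ball under $(\tilde I_0-J)^{1/2}$. Then (iii) gives $\mathbb M_n(\hat\theta+u)-\mathbb M_n(\hat\theta)=-\frac12u^{\mathrm T}Ju$ for all $u$, whatever the value of $\tilde I_0\ge J$. Consequently no estimator based only on the centred profile likelihood, whether a difference quotient or not, is consistent for $\tilde I_0$ in all regular models.

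## 3. Normal location with a biased subsample

Let $\tilde I_0$ and $B$ be as in Theorem 2.1(iii). Take $H=\{sb:s\ge0,\ b\in B\}\subset\mathbb R^p$, and define

$$s(\eta)=\min\{s\ge0:\eta\in sB\},\qquad \rho(\eta)=\exp\bigl\{-\tfrac12s(\eta)^2+\tfrac12\eta^{\mathrm T}\tilde I_0^{-1}\eta\bigr\}.$$

Since $B$ is a compact subset of the open ellipsoid, $-\log\rho(\eta)\ge c|\eta|^2$ for some $c>0$.

We observe $X=(\Delta,Y)$. Here $\Delta$ is 1 with probability $\rho(\eta)$ and 0 otherwise. Given $\Delta$, the vector $Y$ is $N(\theta-\Delta\tilde I_0^{-1}\eta,\tilde I_0^{-1})$. The likelihood is the density of $X$, and the true nuisance parameter is $\eta_0=0$.

Along a path that is differentiable in quadratic mean at $P_0$, the $P_0$-null event $\{\Delta=0\}$ has probability $o(t^2)$, which forces $\eta_t=o(t)$. There are thus no nuisance scores. The efficient score function is $\tilde\ell_0=\tilde I_0(y-\theta_0)$, with covariance matrix $\tilde I_0$.

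Under $P_0$ all $\Delta_i$ equal 1. With $u=\theta-\bar Y$, the average log-likelihood is, up to a term free of the parameters,

$$-\tfrac12u^{\mathrm T}\tilde I_0u+\eta^{\mathrm T}u-\tfrac12s(\eta)^2.$$

The maximum over $\eta$ of the last two terms is

$$\max_{s\ge0,\,b\in B}\bigl(sb^{\mathrm T}u-\tfrac12s^2\bigr)=\tfrac12\Bigl(\max_{b\in B}b^{\mathrm T}u\Bigr)^2,$$

and every maximizer has norm $O(|u|)$. Hence $\mathbb M_n(\theta)$ is a constant minus $\frac12q(\theta-\bar Y)$, with $q$ as in (1.3). As $q$ is positive away from $0$, we obtain $\hat\theta=\bar Y$, $Q_n(h,v)=q(v)$, condition (2.1) and the consistency of $\hat\eta_{\tilde\theta}$.

Finally, take $\boldsymbol\eta_t(\psi)=\eta$. Then $\dot\ell(t,\psi)=\tilde I_0(y-t)+\eta$ almost surely and $\ddot\ell=-\tilde I_0$, so (2.2)–(2.5) hold without remainder terms. This proves Theorem 2.1(iii).

## 4. Location model with a bounded second moment

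Fix a norm $\|\cdot\|$ on $\mathbb R^p$, with dual norm $\|\cdot\|_*$, and a constant $M$. We observe $X=\theta+\xi$, where $\theta\in\mathbb R^p$ and the distribution $\eta$ of $\xi$ ranges over

$$H=\Bigl\{\eta:\int\xi\,d\eta=0,\ \int\|\xi\|^2\,d\eta\le M\Bigr\}.$$

We give $H$ the weak topology and use the empirical likelihood $\mathrm{lik}(\theta,\eta)(x)=\eta\{x-\theta\}$. In this section and the next we assume that $\eta_0$ has non-singular covariance matrix $\Sigma$ and that $m=\int\|\xi\|^2d\eta_0<M$. Put $\kappa=(M-m)/2$.

Because the constraint is slack, every bounded function with mean zero is a score at $P_0$. The mean is moreover differentiable along every path in the model that is differentiable in quadratic mean. Indeed,

$$t^{-1}(P_t-P_0)x=\int t^{-1}\bigl(\sqrt{dP_t}-\sqrt{dP_0}\bigr)\cdot x\bigl(\sqrt{dP_t}+\sqrt{dP_0}\bigr),$$

where the first factor converges in $L_2$ and the second, being bounded in $L_2$, converges weakly. Thus $\tilde\ell_0=\Sigma^{-1}(x-\theta_0)$ and $\tilde I_0=\Sigma^{-1}$.

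Define

$$q(v)=\max_\lambda\bigl\{2\lambda^{\mathrm T}v-\lambda^{\mathrm T}\Sigma\lambda-\kappa\|\lambda\|_*^2\bigr\}=\min_u\bigl\{(v-u)^{\mathrm T}\Sigma^{-1}(v-u)+\|u\|^2/\kappa\bigr\}.\tag{4.1}$$

The two expressions agree because the convex conjugate of a sum is the infimal convolution of the conjugates. For $v\ne0$ we have $0<q(v)<v^{\mathrm T}\Sigma^{-1}v$. For the Euclidean norm, $q(v)=v^{\mathrm T}(\Sigma+\kappa I)^{-1}v$.

**Theorem 4.1.** *(i) Almost surely, $\hat\theta=\bar X$ eventually, and $Q_n(h_n,v_n)-q(v_n)\to0$ for all positive sequences $h_n\to0$ and all bounded sequences $v_n$.*

*(ii) If $\eta_0$ has compact support and $\|\cdot\|^2$ has a Lipschitz gradient, then the model is regular at $\psi_0$, and (2.6) fails.*

Taking $h_n=n^{-1/2}$ and $v_n=\sqrt n(\theta_0-\hat\theta)$ shows that the likelihood ratio statistic converges in distribution to $q(G)$, for $G\sim N(0,\Sigma)$. The case $p=1$ gives (1.4).

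Part (i) rests on a deterministic lemma. Let $D(R,\theta)=\inf_{\eta\in H}K(R,P_{\theta,\eta})$.

**Lemma 4.2.** *Let $R_n$ be probability measures with means $\mu_n$, such that $R_n\to P_0$ weakly and $R_n|x|^2\to P_0|x|^2$. If $0<h_n\to0$ and $v_n\to v$, then $2h_n^{-2}D(R_n,\mu_n+h_nv_n)\to q(v)$.*

**Proof.** By translation we may assume that $\mu_n=0$ and $P_0=\eta_0$. Write $R=R_n$, $h=h_n$ and $\theta=h_nv_n$.

For the lower bound, fix $\lambda$ and $a>\|\lambda\|_*^2/4$, and set

$$g(x)=1-h\lambda^{\mathrm T}(x-\theta)+ah^2\|x-\theta\|^2.\tag{4.2}$$

Then $g\ge1-\|\lambda\|_*^2/(4a)>0$, and $P_{\theta,\eta}g\le1+ah^2M$ for all $\eta\in H$. Jensen's inequality gives $K(R,P)\ge R\log g-\log Pg$, whence $D(R,\theta)\ge R\log g-ah^2M$. Write

$$\log g(x)=-h\lambda^{\mathrm T}(x-\theta)+\Gamma\bigl(h(x-\theta)\bigr),\qquad\Gamma(y)=\lambda^{\mathrm T}y+\log(1-\lambda^{\mathrm T}y+a\|y\|^2).\tag{4.3}$$

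We have $|\Gamma(y)|\le C|y|^2$ for all $y$, and $\Gamma(y)=a\|y\|^2-\frac12(\lambda^{\mathrm T}y)^2+o(|y|^2)$ as $y\to0$. Since $|x|^2$ is uniformly integrable under the $R_n$,

$$2h^{-2}R\log g-2aM\to2\lambda^{\mathrm T}v-\lambda^{\mathrm T}\Sigma\lambda-2a(M-m).\tag{4.4}$$

The supremum of the right side over $\lambda$ and $a$ is the first expression in (4.1).

For the upper bound, fix $u$ and $b>\|u\|^2/(M-m)$. Fix also a bounded continuous map $k:\mathbb R^p\to\mathbb R^p$ such that $A=P_0xk^{\mathrm T}$ is non-singular. Let $\delta_z$ be the point mass at $z$, and put

$$P=fR+bh^2\delta_{u/(bh)},\qquad f=(1-bh^2)\bigl(1+hc_n^{\mathrm T}(k-Rk)\bigr).\tag{4.5}$$

The mean of $P$ is $h(1-bh^2)(Rxk^{\mathrm T})c_n+hu$. We choose $c_n$ to make this equal to $\theta$, so that $c_n\to c=A^{-1}(v-u)$.

For large $n$, $P$ is a probability measure, and $P\|x-\theta\|^2\to m+\|u\|^2/b<M$. Hence $P$ belongs to the model, and

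$$2h^{-2}D(R,\theta)\le-2h^{-2}R\log f\to2b+c^{\mathrm T}\mathrm{cov}_{P_0}(k)\,c.\tag{4.6}$$

Let $k$ tend to the identity in $L_2(P_0)$ and let $b\downarrow\|u\|^2/(M-m)$. Minimizing over $u$ gives the second expression in (4.1). □

**Proof of Theorem 4.1.** (i) Almost surely $\mathbb P_n\|x-\bar X\|^2\to m$, so that $\mathbb P_n$ eventually belongs to the model. It is then the unique maximizer of the likelihood, and $\mathbb M_n(\hat\theta)-\mathbb M_n(\theta)=D(\mathbb P_n,\theta)$. Apply Lemma 4.2 with $R_n=\mathbb P_n$, along subsequences on which $v_n$ converges.

(ii) Condition (2.1) follows from (i). The set $H$ is weakly compact and the likelihood is upper semi-continuous in $\eta$, so $\hat\eta_\theta$ exists. By (i) and Pinsker's inequality, the total variation distance between $P_{\hat\psi_{\tilde\theta}}$ and $\mathbb P_n$ is $O_P(|\tilde\theta-\hat\theta|)$. Thus $\hat\eta_{\tilde\theta}$ is consistent.

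It remains to construct submodels, including submodels through those $\eta$ at which the constraint is active. Let $\nabla$ be the gradient of $\|\cdot\|^2$. For a suitable constant $C$,

$$\phi_u(\xi):=\|\xi\|^2-u^{\mathrm T}\nabla(\xi)+C|u|^2\ge\|\xi-u\|^2.$$

Let $V$ be a ball containing the support of $\eta_0$ in its interior, and write $\zeta=(1,\xi^{\mathrm T})^{\mathrm T}$. Given $\psi=(\theta,\eta)$ and $u=t-\theta$, put

$$w(\xi)=1+\beta^{\mathrm T}\zeta\,1_V(\xi)+c\,1_{V^c}(\xi),$$

and let $\boldsymbol\eta_t(\psi)$ be the distribution of $\xi-u$ under $w\,d\eta$.

We determine $\beta\in\mathbb R^{p+1}$ and $c\in\mathbb R$ as follows. The requirements $\eta w=1$ and $\eta(w\xi)=u$ amount to

$$\beta=A_\eta^{-1}(\bar u-cd_\eta),\qquad \bar u=(0,u^{\mathrm T})^{\mathrm T},\quad A_\eta=\eta(\zeta\zeta^{\mathrm T}1_V),\quad d_\eta=\eta(\zeta1_{V^c}).\tag{4.7}$$

As $\eta\to\eta_0$ we have $A_\eta\to\mathrm{diag}(1,\Sigma)$ and, by the Cauchy–Schwarz inequality, $d_\eta\to0$.

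If $\eta\phi_0\le(M+m)/2$, take $c=0$. Otherwise require that $\eta(w\phi_u)=\eta\phi_0$. With $F(u)=\eta(\zeta\phi_u1_V)$, this gives

$$c=-\frac{\eta(\phi_u-\phi_0)+F(u)^{\mathrm T}A_\eta^{-1}\bar u}{\eta(\phi_u1_{V^c})-F(u)^{\mathrm T}A_\eta^{-1}d_\eta}.$$

The numerator and denominator are polynomials in $u$ with uniformly bounded coefficients. At $u=0$ the numerator vanishes. The denominator there is at least $\kappa-o(1)$ as $\eta\to\eta_0$, because $\eta(\phi_01_V)\to m$.

In both cases, therefore, for $\eta$ near $\eta_0$ and $u$ in a fixed small ball, $c$ and $\beta$ vanish at $u=0$ and have uniformly bounded first and second derivatives. After shrinking the ball we have $w\ge\frac12$ and $\eta(w\phi_u)\le M$. Thus $\boldsymbol\eta_t(\psi)\in H$, and (2.2) holds.

Now $\mathrm{lik}(t,\boldsymbol\eta_t(\psi))(x)=w(x-\theta)\,\mathrm{lik}(\psi)(x)$. As usual for an empirical likelihood, $\dot\ell$ and $\ddot\ell$ are the derivatives of the logarithm of the factor that depends on $t$. For $x$ in the support of $P_0$ and $\theta$ near $\theta_0$ we have $x-\theta\in V$. By (4.7), $\beta$ converges to $(0,(\Sigma^{-1}u)^{\mathrm T})^{\mathrm T}$ as $\eta\to\eta_0$, together with two derivatives and uniformly in $u$. Consequently, as $(t,\psi)\to(\theta_0,\psi_0)$,

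$$\dot\ell(t,\psi)\to\tilde\ell_0,\qquad\ddot\ell(t,\psi)\to-\tilde\ell_0\tilde\ell_0^{\mathrm T},$$

uniformly on the support of $P_0$. This gives (2.3) and (2.5).

On this support the coordinates of $\dot\ell(t,\psi)$ are ratios of affine functions with bounded coefficients and denominators at least $\frac12$. They form a Donsker class, and (2.4) follows (van der Vaart 1998, Example 19.7 and Lemma 19.24). The model is therefore regular, and (2.6) fails by (i) and Theorem 2.1(i). □

One argument for (2.6), based on Severini and Wong (1992), is that the Kullback–Leibler projections of $P_0$ should form a least favourable submodel. Lemma 4.2 with $R_n=P_0$ shows that this is the step that fails here: the population profile already has curvature $q$.

Although the profile likelihood is too flat in every direction, the resulting standard errors need not be too large. Murphy and van der Vaart (1999) estimate the entries of $\tilde I_0$ by

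$$\hat J_{ij}=\tfrac12\{Q_n(h_n,e_i+e_j)-Q_n(h_n,e_i)-Q_n(h_n,e_j)\}.$$

Take the $\ell_1$-norm, $\Sigma=I$ and $\kappa=1$. If $v$ is a sum of $k$ distinct unit vectors, then by symmetry the maximum in (4.1) is attained at a multiple of $v$, and $q(v)=k^2/(k+1)$. So $\hat J$ converges to the matrix with diagonal entries $\frac12$ and all other entries $\frac16$.

This matrix has eigenvalue $(p+2)/6$ in the direction $(1,\ldots,1)$. For $p>4$, the variance of the sum of the coordinates of $\hat\theta$ is thus underestimated by this factor. The function $q$ depends continuously on the norm, and norms whose squares have Lipschitz gradients are dense. Arbitrarily large factors therefore occur in regular models.

## 5. Honest confidence regions in the location model

In the model of Section 4 the limit $q$ determines the size of the best confidence regions. Let $\alpha_n\to0$, suppose that $L_n=\log(1/\alpha_n)=o(n)$, and put $h_n=(2L_n/n)^{1/2}$. Regions $C_n$ are *honest* if $P_{\theta,\eta}^n(\theta\notin C_n)\le\alpha_n$ for all $\theta$, all $\eta\in H$ and all $n$.

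**Theorem 5.1.** *(i) If $C_n$ is honest and $q(v)<1$, then $P_0^n(\theta_0+h_nv\in C_n)\to1$.*

*(ii) There are honest regions $C_n$ such that, for every $P_0$ as in Section 4 and every $\varepsilon>0$,*

$$P_0^n\bigl(C_n\subset\{\theta_0+h_nv:q(v)\le1+\varepsilon\}\bigr)\to1.$$

For $p=1$ the optimal half-length is $\{(\sigma^2+M)L_n/n\}^{1/2}$. It lies strictly between the value $(2\sigma^2L_n/n)^{1/2}$ suggested by the efficient information and the value $(2ML_n/n)^{1/2}$ given by the interval of Catoni (2012) for a known variance bound. The proof of (i) is a standard change of measure, and that of (ii) follows Catoni's use of exponential Markov inequalities.

**Proof.** (i) Let $P$ be the distribution (4.5) built from $R=P_0$, with mean $\theta_0+h_nv$. Choose $u$, $b$ and $k$ so that the limit $q'$ in (4.6) is less than 1. Under $P_0$ the sum $\sum_i\log f(X_i)$ has mean $-(q'+o(1))L_n$ and variance $O(L_n)$.

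Take $q''\in(q',1)$ and let $E_n=\{\theta_0+h_nv\notin C_n\}$. Since $P\ge fP_0$, Chebyshev's inequality gives

$$e^{-L_n}\ge P^n(E_n)\ge e^{-q''L_n}\bigl(P_0^n(E_n)-o(1)\bigr).$$

Hence $P_0^n(E_n)\to0$.

(ii) With $g$ as in (4.2), put $W_n(\lambda,a,\theta)=2h_n^{-2}\mathbb P_n\log g-2aM$. Under every $P_{\theta,\eta}$ the variable $\exp\{L_nW_n(\lambda,a,\theta)\}$ has expectation at most 1. Enumerate the rational pairs $(\lambda_j,a_j)$ with $a_j>\|\lambda_j\|_*^2/4$, let $k_n=\lceil L_n\rceil$, and set

$$C_n=\{\theta:W_n(\lambda_j,a_j,\theta)\le1+L_n^{-1}\log k_n\ \text{ for all }j\le k_n\}.$$

These regions are honest by Markov's inequality and a union bound. The threshold tends to 1, and $\bar X-\theta_0=o_P(h_n)$. The following three statements hold with probability tending to 1.

First, let $|\theta-\theta_0|\ge r_1$ for a large constant $r_1$. For all such $\theta$, at least half the observations satisfy $\|X_i-\theta\|^2\ge2M+3$. Then

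$$W_n(0,1,\theta)\ge h_n^{-2}\log\{1+h_n^2(2M+3)\}-2M\to3,$$

so $\theta\notin C_n$.

Second, let $r_2h_n\le|\theta-\theta_0|\le r_1$. By (4.3), for $\lambda=\pm e_i$ and a fixed large $a$, we have $W_n(\lambda,a,\theta)\ge2h_n^{-1}\lambda^{\mathrm T}(\theta-\bar X)-C'$, where $C'$ does not depend on $r_2$. If $r_2$ is large, all these $\theta$ are excluded as well.

Third, $W_n(\lambda,a,\theta_0+h_nv)$ converges in probability to the right side of (4.4), uniformly in $|v|\le r_2$. The compact set $\{v:|v|\le r_2,\ q(v)\ge1+\varepsilon\}$ is covered by finitely many open sets, on each of which one of these limits exceeds $1+\varepsilon/2$. The corresponding $\theta$ are therefore also excluded. □

## 6. One-way layout with hyperbolic secant errors

We observe $X=(Z,Y)$, where $Z$ takes the value $j\in\mathbb N$ with probability $w_j$ and

$$Y=\theta+\beta_Z+\xi.$$

The error $\xi$ is independent of $Z$ and has density $1/(\pi\cosh\xi)$. The nuisance parameter $\eta=(w,\beta)$ is subject to $\sum w_j\beta_j=0$ and $\sum w_j\beta_j^4\le M$. The likelihood is the density of $X$.

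Let $N_j$ be the number of observations in stratum $j$, and let $\hat w_j=N_j/n$. For $N_j>0$, let $\hat\mu_j$ be the maximum likelihood estimator of location in that stratum. Put $\check\theta=\sum\hat w_j\hat\mu_j$.

**Theorem 6.1.** *(i) At every parameter with $\sum w_j\beta_j^4<M$, we have $\hat\theta=\check\theta$ with probability tending to 1, and $\hat\theta$ is efficient. Under any sequence of parameters $(\theta_n,\eta_n)$ in the model with $\eta_n\to(w,\beta)$ coordinatewise,*

$$\sqrt n(\check\theta-\theta_n)\rightsquigarrow N\Bigl(0,\,2+\sum w_j\beta_j^2\Bigr).$$

*(ii) Suppose that the true effects $\beta_j$ are zero, so that $\tilde I_0=\frac12$, and that the true weights are positive with $w_j\sim c/(j\log^2j)$ for some $c>0$. Let $h_n$ be non-random and admissible, with $\log(1/h_n)/\log n\to\gamma$. Then, for all $v_n=O_P(1)$,*

$$Q_n(h_n,v_n)=\frac{v_n^2}{2+c\gamma^2/\pi^2}+o_P(1).$$

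Thus every step $n^{-\gamma}$ with $0<\gamma\le\frac12$ gives an inconsistent estimator. The likelihood ratio statistic converges in distribution to $8\pi^2(8\pi^2+c)^{-1}\chi_1^2$. The cause lies in the strata with exactly two observations, whose likelihood is nearly flat when the two are far apart.

We first study a single stratum with errors $\xi_1,\ldots,\xi_N$. For $|l|<1$, let $T(l)$ solve $N^{-1}\sum_i\tanh(T-\xi_i)=l$, and put $u(l)=T(l)-T(0)$.

**Lemma 6.2.** *Let $|l|\le1/20$, with $l\neq0$ in (iii) and (iv).*

*(i) We have $T(l)^6\le C(1+N^{-1}\sum\xi_i^6)$, and $T(l)\overset{\mathrm P}\to0$ as $N\to\infty$ and $l\to0$.*

*(ii) The numbers $\varepsilon_N=N^{-1}\mathrm E\bigl(NT(0)-2\sum\tanh\xi_i\bigr)^2$ are finite and tend to zero.*

*(iii) The expectation $\mathrm E|u(l)/l-2|$ is bounded uniformly in $l$ and $N\ne2$, and tends to zero as $N\to\infty$ and $l\to0$.*

*(iv) For $N=2$, we have $\mathrm Eu(l)/l\sim\pi^{-2}\log^2|l|$ as $l\to0$.*

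**Proof.** (i) Since $\frac23\tanh1-\frac13>\frac1{20}$, at least a third of the $\xi_i$ exceed $T(l)-1$. Likewise, at least a third are less than $T(l)+1$. This gives the bound. The convergence follows from the law of large numbers and monotonicity.

(ii) The Fisher information for location is $\mathrm E\cosh^{-2}\xi=\frac12$. The usual Taylor expansion therefore shows that $NT(0)-2\sum\tanh\xi_i=o_P(\sqrt N)$. Hoeffding's inequality gives $\mathrm P(|T(0)|>x)\le2\exp\{-c'N\min(x^2,1)\}$ for some $c'>0$. Together with (i), this bounds the fourth moments of $\sqrt NT(0)$, and (ii) follows by uniform integrability.

(iii) We have $T'(l)=1/J(l)$, where $J(l)=N^{-1}\sum(1-t_i^2)$ and $t_i=\tanh(T(l)-\xi_i)$. By (i), $J(l)\overset{\mathrm P}\to\frac12$ as $N\to\infty$ and $l\to0$. Since $u(l)/l$ is an average of values of $1/J$, it suffices to bound $\mathrm EJ(l)^{-3/2}$ uniformly in $l$ and $N\ne2$.

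Suppose that $J(l)\le\varepsilon$, with $\varepsilon$ small. At least a fraction $0.95$ of the $t_i$ then satisfy $1-t_i^2\le20\varepsilon$. Since the $t_i$ have mean $l$, at most $0.55N$ of these have the same sign. Each sign therefore occurs among them at least $k=\lceil2N/5\rceil$ times. This is impossible for $N=1$ and $N=3$.

For $N\ge4$ we have $k\ge2$. There are two disjoint sets of $k$ errors such that every error in the first exceeds every error in the second by at least $\log\{1/(20\varepsilon)\}$. The two index sets can be chosen in at most $3^N\le3^{5k/2}$ ways. For each choice, pair the indices in increasing order and use $\mathrm E\exp(0.9|\xi_1-\xi_2|)<\infty$. This gives

$$\mathrm P(J(l)\le\varepsilon)\le(C\varepsilon^{0.9})^k\le C^2\varepsilon^{1.8}$$

for small $\varepsilon$, which suffices.

(iv) By symmetry take $l>0$. With $d=|\xi_1-\xi_2|$, the equation for $u=u(l)$ is $l=\sinh2u/(\cosh2u+\cosh d)$. Hence

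$$\mathrm Eu(l)=\int_0^\infty\mathrm P\bigl(\cosh d>y(s)\bigr)\,ds,\qquad y(s)=l^{-1}\sinh2s-\cosh2s.$$

The density of $d$ is $4x/(\pi^2\sinh x)$, so that $\mathrm P(\cosh d>y)\sim4\log y/(\pi^2y)$ as $y\to\infty$.

Fix a small $\delta>0$. The integral over $s>\delta$ is $O(l\log(1/l))$. On $[0,\delta]$ we have $y'(s)=(2/l)(1+O(\delta))$, so the integral over this interval is

$$\frac l2(1+O(\delta))\int_{-1}^{y(\delta)}\mathrm P(\cosh d>y)\,dy=(1+O(\delta)+o(1))\,\frac{l\log^2l}{\pi^2}.$$

Let $l\to0$ and then $\delta\to0$. □

**Proof of Theorem 6.1.** Let $T_j$ and $u_j$ refer to stratum $j$, so that $\hat\mu_j=\theta+\beta_j+T_j(0)$. For fixed $N$, the expected fraction of observations in strata of size at most $N$ tends to zero. This remains true under the sequences in (i). By Lemma 6.2(i) and Hölder's inequality, for $l_n\overset{\mathrm P}\to0$,

$$\sum\hat w_jT_j(l_n)^6=O_P(1),\qquad\sum\hat w_jT_j(l_n)^4\overset{\mathrm P}\to0.\tag{6.1}$$

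(i) The unconstrained maximizer of the likelihood has weights $\hat w_j$ and stratum means $\hat\mu_j$. By (6.1) it satisfies the moment constraint with probability tending to 1, in which case $\hat\theta=\check\theta$.

Given the $Z_i$, the variables $N_jT_j(0)-2\sum_{i:Z_i=j}\tanh\xi_i$ are independent and symmetric. Therefore

$$n\,\mathrm E\Bigl(\check\theta-\theta-\frac1n\sum_i(\beta_{Z_i}+2\tanh\xi_i)\Bigr)^2=\mathrm E\sum_j\hat w_j\varepsilon_{N_j}\to0,$$

also under $(\theta_n,\eta_n)$. Asymptotic normality follows from Lyapunov's theorem and the bound on fourth moments. The estimator is regular and its influence function lies in the closed span of the scores, so it is efficient.

(ii) We may take $\theta_0=0$. Write $h=h_n$, $\tau=2+c\gamma^2/\pi^2$ and $U(l)=\sum\hat w_ju_j(l)$. We first show that, for fixed $x\ne0$ and $l=xh$,

$$U(l)/l\overset{\mathrm P}\to\tau.\tag{6.2}$$

By Lemma 6.2(iii), the strata with $N_j\ne2$ contribute $2+o_P(1)$.

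Let $\nu_n$ be the number of strata with $N_j=2$. If $\#\{j:w_j\ge1/y\}\sim yS(y)$ for a slowly varying function $S$, then $\mathrm E\nu_n\sim nS(n)/2$ (Karlin 1967; Gnedin *et al.* 2007). Here $S(y)=c/\log^2y$. Changing one observation changes $\nu_n$ by at most 2, so $\operatorname{var}\nu_n=O(n)$. Hence $2\nu_n/n=(c+o_P(1))/\log^2n$.

By Lemma 6.2(iv), the contribution of these strata to $U(l)/l$ has conditional mean $c\gamma^2/\pi^2+o_P(1)$ given the $Z_i$. By Lemma 6.2(i), its conditional variance is $O(\nu_n/(nl)^2)=o_P(1)$. This proves (6.2).

Next define

$$D_j(\mu)=\sum_{i:Z_i=j}\{\log\cosh(Y_i-\mu)-\log\cosh(Y_i-\hat\mu_j)\}.$$

This function is convex and $N_j$-Lipschitz, with minimum 0 at $\hat\mu_j$. A parameter with weights $w'_j$ and stratum means $\mu_j$ falls short of the unconstrained maximum of the average log-likelihood by

$$K(\hat w,w')+\frac1n\sum D_j(\mu_j).\tag{6.3}$$

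Let $\Lambda(s)$ be the minimum of the second term subject to $\sum\hat w_j\mu_j=\check\theta+s$. By convexity it is attained at $\mu_j=T_j(l)$, where $U(l)=s$, and $\Lambda'(s)=l$. As $U$ is increasing, (6.2) yields

$$2h^{-2}\Lambda(xh)\overset{\mathrm P}\to x^2/\tau,\quad\text{uniformly for bounded }x.\tag{6.4}$$

Put $s=hv_n$ and $\theta=\hat\theta+s$. By (6.1), the minimizer just described satisfies the moment constraint with probability tending to 1. Hence $\mathbb M_n(\hat\theta)-\mathbb M_n(\theta)\le\Lambda(s)$.

For the reverse inequality, let $(w',\beta')$ come within $h^3$ of the supremum defining $\mathbb M_n(\theta)$. Then (6.3) is $O_P(h^2)$. It follows that $\beta'_j\overset{\mathrm P}\to0$ for every fixed $j$, and that

$$\delta_n^2:=\sum\bigl(\sqrt{w'_j}-\sqrt{\hat w_j}\bigr)^2=O_P(h^2).$$

Let $\beta_j^*$ be $\beta'_j$ truncated to $[-h^{-1/2},h^{-1/2}]$. Then $|\sum w_j'\beta_j^*|\le Mh^{3/2}$, and

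$$\sum\hat w_j(\beta_j^*)^4\le2M+2h^{-2}\delta_n^2=O_P(1).$$

Both $w'$ and $\hat w$ converge to the true weights in $\ell_1$, so $\sum(w'_j+\hat w_j)(\beta_j^*)^2\overset{\mathrm P}\to0$. The Cauchy–Schwarz inequality now gives $\sum(w_j'-\hat w_j)\beta_j^*=o_P(h)$. Consequently

$$\sum\hat w_j(\theta+\beta_j^*)=\check\theta+s+o_P(h).$$

Finally, truncation increases $D_j$ by at most $N_j(|\hat\mu_j-\theta|-h^{-1/2})_+$. By (6.1), the total increase in the second term of (6.3) is $O_P(h^{5/2})$. Thus

$$\mathbb M_n(\hat\theta)-\mathbb M_n(\theta)\ge\Lambda\bigl(s+o_P(h)\bigr)-o_P(h^2),$$

and (6.4) completes the proof. □
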